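# Generalization from finite samples of object manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A readout that learns to recognize objects sees finitely many appearances of each one, but is tested on the whole manifold of responses that the object can evoke. Capacity theory tells when such manifolds are linearly separable. How the error falls with the number of training samples has remained open. We solve this problem for the max-margin classifier of $P$ randomly oriented manifolds in $N\propto P$ dimensions, trained on $m$ samples per manifold. Below capacity we prove a variational formula for the logarithm of the error. It holds for every shape and sampling measure, and allows infinitely many axes. For a smooth closed manifold of intrinsic dimension $d$ the error is a stretched exponential, $\exp[-(A+o(1))m^{4/(d+4)}]$, with an explicit constant $A$. For manifolds with a slowly decaying power-law spectrum, the spectrum sets the exponent. The formula also locates a sharp transition to perfect generalization: in the smooth case, every point of every manifold is classified correctly once $m$ passes $(\log P/A)^{1+d/4}$. At capacity the decay for smooth manifolds slows to $1/m$. The proofs rest on a rigorous cavity approximation that holds for all objects simultaneously.

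## I. Introduction

*Capacity and generalization.* When the pose, position or lighting of an object changes, the response of a neural population traces out an object manifold. The capacity $\alpha_C$ is the largest number of randomly labeled manifolds per neuron that a linear readout can separate. It says whether an invariant readout exists. It does not say how much experience is needed to find one, since a learner observes only $m$ points of each manifold. Here we determine how the error on the unseen points depends on $m$.

*Previous works on manifold classification.* Chung, Lee and Sompolinsky extended Gardner's theory of points [1] to spheres and general manifolds [2,3], and the theory was applied to deep networks in [4]. Cohen and Sompolinsky [5] computed the errors of soft-margin classifiers that are trained on whole manifolds and tested with noise. They close by posing the problem studied here: the scaling of the error with the number of samples. The earlier treatments we know of are numerical [6], or approximate and aimed at high-dimensional manifolds [7, Sec. 5.6]. The few-shot theory of [8] concerns classifiers built from sample means, without competition among extensively many objects.

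*Previous works on learning curves.* Distribution-free bounds for max-margin classifiers are known in sharp form [9,10]. They scale as the dimension, or the squared ratio of radius to margin, divided by the total sample size. Here that gives $1/m$. For a fixed distribution with a margin the error can decay exponentially [11], but the rate depends on the distribution, which here changes with $N$. Below capacity, smooth manifolds follow neither law.

*The role of rare objects.* The mechanism is as follows. On a typical manifold, a modest number of samples pins down the readout's field to within the margin $\kappa$. On a fraction of about $e^{-r^2/2}$ of the manifolds, however, the field is $r$ times steeper. Such a manifold can cross the decision boundary if its samples miss a cap of depth $\kappa/r$. In dimension $d$ this has probability about $\exp(-cmr^{-d/2})$, and optimizing over $r$ gives the exponent $4/(d+4)$. A similar competition underlies Lifshitz tails and survival among random traps [12].

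A proof must control the trained classifier on a vanishing fraction of the objects, down to a single one. Gaussian comparison, as usually applied [13], gives averages over objects, and the leave-one-out analyses of [14,15] use a differentiable loss. We obtain the required control from convex geometry.

## II. Results

### A. Classification of sampled manifolds

We use the model of [3,5]. Let $\mathcal H=\mathbb R^{D+1}$, or $\mathcal H=\ell^2$ if $D=\infty$, with coordinates $l=0,1,\dots$. The manifold shape is a compact set $\mathcal M\subset\mathcal H$, with at least two points, on which $S_0=1$. Appearances are drawn from a probability measure $\rho$ whose support is $\mathcal M$. Each of $P=\lfloor\alpha N\rfloor$ objects has an independent random label $y^\mu=\pm1$ and evokes the responses

$$\boldsymbol x^\mu(S)=\sum_l S_l\,\boldsymbol u_l^\mu\in\mathbb R^N,\qquad S\in\mathcal M,$$

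where the components of the axes $\boldsymbol u_l^\mu$ are independent standard Gaussians. For $D=\infty$ we assume that the process $t(S)=\sum_l t_lS_l$, with independent standard Gaussian $t_l$, has continuous paths on $\mathcal M$. This says that the neurons' tuning curves are continuous.

We regard $v\in\mathcal H$ as the function $v(S)=v\cdot S$, so the unit vector $e_0$ is the constant function $1$. We write $\|v\|$ for the Euclidean norm and $\|f\|_\infty=\max_{\mathcal M}|f|$. The field of a weight vector $\boldsymbol w$ on object $\mu$ is the function

$$(G_\mu\boldsymbol w)(S)=y^\mu\,\boldsymbol w\cdot\boldsymbol x^\mu(S).$$

For a fixed unit vector $\boldsymbol w$ it has the law of $t$.

*Training.* The training set $X^\mu$ consists of $m$ independent draws from $\rho$, independently for each object. The max-margin classifier $\hat{\boldsymbol w}$ attains

$$\hat\kappa=\max_{\|\boldsymbol w\|\le1}\ \min_\mu\ \min_{S\in X^\mu}(G_\mu\boldsymbol w)(S).$$

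If $\hat\kappa>0$ the maximizer is a unique unit vector. Otherwise we let $\hat{\boldsymbol w}$ be a fixed unit vector.

*Classification errors.* Following [5], we consider the error on a fresh sample and the occurrence of an error anywhere on a manifold:

$$\mathcal E^{\rm sample}(f)=\rho\{f\le0\},\qquad \mathcal E^{\rm manifold}(f)=\mathbf 1\{\min\nolimits_{\mathcal M} f\le0\}.$$

For either choice, the generalization error is $\varepsilon_N=P^{-1}\sum_\mu\mathcal E(G_\mu\hat{\boldsymbol w})$. Constants $c,C>0$ may depend on $\rho$ and $\alpha$, and $\asymp$ denotes equality up to such constants.

### B. The learning curve

*Mean-field equation.* For $X\subset\mathcal M$ and $s\ge0$ define

$$h_s(t,X)=\arg\min\{\|h\|:\ h\in\mathcal H,\ t+h\ge s\text{ on }X\},\qquad \Delta_s=\|h_s\|.$$

Let $F_m(s)=\mathbb E\Delta_s^2$, where $X$ is an $m$-sample independent of $t$, and define $F_\infty$ by taking $X=\mathcal M$. The capacity of [3] is $\alpha_C=1/F_\infty(0)$. Whenever $\alpha F_m(0)<1$, the equation

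$$\alpha F_m(\kappa_m)=1$$

has a unique positive solution. For $\alpha<\alpha_C$ these solutions decrease to $\kappa=\kappa_\infty>0$, the margin of the full manifolds (section A1).

*Fields on individual objects.* Let $\hat{\boldsymbol w}^{(\mu)}$ be the classifier trained without object $\mu$, and let $t^\mu=G_\mu\hat{\boldsymbol w}^{(\mu)}$. This cavity field has exactly the law of $t$ and is independent of $X^\mu$.

**Theorem 1.** *Suppose that $\alpha<\alpha_C$ and $m$ depends arbitrarily on $N$, or that $m$ is fixed and $\alpha F_m(0)<1$. For large $N$, with probability at least $1-\exp(-N^{1/30})$, we have $|\hat\kappa-\kappa_m|\le N^{-1/4}$ and*

$$\max_\mu\big\|G_\mu\hat{\boldsymbol w}-t^\mu-h_{\kappa_m}(t^\mu,X^\mu)\big\|_\infty\le N^{-1/30}.\tag{1}$$

*For fixed $m$, the error $\varepsilon_N^{\rm sample}$ converges in probability to*

$$\varepsilon(m)=\mathbb E\,\rho\{t+h_{\kappa_m}(t,X)\le0\}.\tag{2}$$

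The form of (1) is predicted by the non-rigorous cavity method [3,16]. What we need, and prove in section A2, is its uniformity over objects and over $m$. The idea is that the nearly optimal weight vectors for the other objects form a small convex set. As in Dvoretzky's theorem, its image under the fresh Gaussian map $G_\mu$ is almost a round ball.

### C. Decay of the error below capacity

For either kind of error define

$$J_m=\inf_{v\in\mathcal H}\Big\{\tfrac12\|v\|^2-m\log\rho\{v\ge\kappa\}-\log\mathcal E(v)\Big\}.\tag{3}$$

The three terms account for the rarity of the field $v$, the chance that all samples satisfy the margin, and the resulting error. The load $\alpha$ enters only through $\kappa$. The quantity $J_m$ is finite and tends to infinity with $m$. Our main result requires no smoothness of $\mathcal M$ and no regularity of $\rho$.

**Theorem 2.** *Let $\alpha<\alpha_C$, and let $m\to\infty$ as $N\to\infty$.*

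*(i) For either kind of error, if $\limsup J_m/\log P<1$, then*

$$\frac{-\log\varepsilon_N}{J_m}\to1\quad\text{in probability}.$$

*(ii) If $\liminf J_m^{\rm manifold}/\log P>1$, then with probability tending to one every point of every manifold is classified correctly.*

The proof is in section A3. Letting $m$ grow slowly enough in (i) shows that the learning curve (2) satisfies $-\log\varepsilon(m)\sim J_m^{\rm sample}$.

*Phase transition.* Together, (i) and (ii) give a sharp transition to perfect generalization at $J_m^{\rm manifold}=\log P$. If $J_m^{\rm manifold}\sim\beta\log P$ with $0<\beta<1$, then $P^{1-\beta+o(1)}$ objects contain errors. If $\beta>1$, none does.

### D. Scaling exponents

We evaluate (3) for three families of increasing complexity (section A4).

*(a) Spheres and smooth manifolds.* Let $\mathcal M$ be a compact $C^2$ submanifold without boundary, of dimension $d\ge1$, and let $\rho$ have a continuous positive density $p$. Put

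$$\Lambda=\sup\frac{\sqrt{\det\nabla^2\theta(S)}}{p(S)}\in(0,\infty).$$

The supremum is over fields $\theta$ with $\|\theta\|\le1$ that vanish at one point $S\in\mathcal M$ and are positive elsewhere on $\mathcal M$. The Hessian is taken along $\mathcal M$. For a uniformly sampled sphere of radius $R$ centered at $e_0$, we get $\Lambda=|\mathbb S^d|(1+R^{-2})^{-d/4}$.

*(b) Power-law spectra.* Let $\phi$ be uniform on the $d$-dimensional torus and let

$$S(\phi)=\big(1,(r_k\cos k\cdot\phi,\ r_k\sin k\cdot\phi)_k\big),\qquad r_k\asymp|k|^{-\gamma d},\quad\gamma>\tfrac12.$$

Here $k$ runs over the nonzero integer vectors up to sign. The $l$th largest radius is of order $l^{-\gamma}$, as for the ellipsoids simulated in [5].

*(c) Infinitely many latent factors.* Let $S=(1,\pm r_1,\pm r_2,\dots)$ with independent fair signs, where $r_l\asymp l^{-\gamma}$ and $\gamma>1$.

**Theorem 3.** *For both kinds of error the following hold.*

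*In case (a), with $V_d$ the volume of the unit ball of $\mathbb R^d$,*

$$J_m\sim A\,m^{4/(d+4)},\qquad A=\frac{d+4}{2d}\left(\frac{d\,V_d\,(2\kappa)^{d/2}}{2\Lambda}\right)^{4/(d+4)}.$$

*In case (b), if $\gamma\ne\frac12+\frac2d$,*

$$J_m\asymp m^{\min\{1-1/(2\gamma),\ 4/(d+4)\}}.$$

*In case (c), $J_m\asymp(\log m)^{2\gamma-1}$.*

For smooth manifolds the transition to perfect generalization is therefore at

$$m^*\sim(\log P/A)^{1+d/4}.$$

The number of axes $D$ does not affect the exponent. In case (b), the borderline spectrum $2\gamma=1+2/d$ discussed for visual cortex in [17] gives the exponent $2/(d+2)$ and $m^*\asymp(\log P)^{1+d/2}$. Cases (b) and (c) can have the same spectrum, so second-order statistics alone do not determine even the form of the learning curve.

### E. At and above capacity

**Theorem 4.** *Consider case (a) with $D<\infty$. With constants depending only on $\rho$, the following hold for all sufficiently large $m$.*

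*(i) The capacity $1/F_m(0)$ of the sampled manifolds exceeds $\alpha_C$ by an amount $\asymp m^{-2/d}$.*

*(ii) If $\alpha_C\le\alpha<1/F_m(0)$, then $\varepsilon(m)\asymp1/m$.*

*(iii) If $d\ge3$ and $\alpha>\alpha_C$, then with probability tending to one every weight vector has sample error at least $c\,(1/\alpha_C-1/\alpha)^{d/2}$.*

The proof is in section A5. At capacity, then, the classical $1/m$ law is the true asymptotic law. Slightly above capacity it holds until $m\asymp(\alpha-\alpha_C)^{-d/2}$. For $d\ge3$, the error reached at that point is within a constant factor of the best that any linear readout can achieve with unlimited data.

### F. Comparison with other methods

*Soft margins.* In our normalization, the soft-margin classifiers of [5] minimize $N\|\boldsymbol w\|^2+c_{\rm s}\sum_\mu\ell_\mu(\boldsymbol w)$. Here $\ell_\mu$ is the maximum (manifold-slack) or the mean (point-slack) of $(1-G_\mu\boldsymbol w)_+^2$ over $X^\mu$.

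*Inflated samples.* A learner that knows which samples belong to the same object can replace each sample $\boldsymbol x$ by $\bar{\boldsymbol x}^\mu+(1+\eta)(\boldsymbol x-\bar{\boldsymbol x}^\mu)$, where $\bar{\boldsymbol x}^\mu$ is that object's sample mean. It then maximizes the margin.

**Proposition 5.** *Let $\alpha<\alpha_C$, and let $m$ and $N$ be large.*

*(i) For either slack method and every choice $c_{\rm s}=c_{\rm s}(m,N)\ge c_0>0$, we have $\mathbb E\varepsilon_N\ge e^{-CJ_m}$, where $C$ may depend on $c_0$.*

*(ii) If $D<\infty$ and $\eta>0$ is small and fixed, inflation gives $\mathbb E\varepsilon_N^{\rm manifold}\le Ce^{-cm}+Ce^{-cN}$.*

The proof is in section A6. Tuning the slack penalty in this range cannot improve the exponents of Theorem 3. Inflation restores exponential decay and achieves perfect generalization with $O(\log P)$ samples per object.

## III. Discussion

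*Geometry and learning.* Capacity is an average over typical Gaussian fields, and is summarized by the effective radius and dimension of [3]. The tail of the learning curve depends on the load only through $\kappa$. Its exponent is set by a different feature of the manifold: how little probability a cap of given depth can carry. Two representations with equal capacity can therefore need very different amounts of experience.

*Measure on manifolds.* Separability depends only on the support of $\rho$, whereas learning depends on $\rho$ itself. For smooth manifolds this dependence reduces to the single number $\Lambda$. The appearances that limit learning are those where the manifold is exposed, strongly curved and rarely sampled.

*Future work.* Theorem 2 gives the leading order of $\log\varepsilon_N$ for a fixed shape and does not determine prefactors. When $d$ is large and $m$ is moderate, the full curve (2) should be used. Our proofs use independent objects and Gaussian tuning. Correlated objects and non-Gaussian neurons are not covered.

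## Appendix: Detailed derivations

Throughout, $L=\max_{\mathcal M}\|S\|$, so that $\|v\|_\infty\le L\|v\|$. The unit ball of $\mathcal H$ is $\mathcal B$, and $\boldsymbol\xi$ is a standard Gaussian vector in $\mathbb R^N$. By Gaussian concentration, $\|t\|_\infty$ has sub-Gaussian tails.

### A1. The margin

For $0\le s\le s'$ we have

$$\Delta_s\le s+\|t\|_\infty,\qquad \Delta_{s'}\le\Delta_s+(s'-s),\qquad \Delta_s\le\big(\Delta_{s'}-(s'-s)/L\big)_+ .$$

The first two bounds follow by adding multiples of $e_0$, and the third by shortening $h_{s'}$. A single constraint already gives $\mathbb E\Delta_s\ge(2\pi)^{-1/2}$. Hence $F_m$ is continuous and, uniformly in $1\le m\le\infty$,

$$F_m(s')-F_m(s)\ge c\,(s'-s).\tag{4}$$

Nested samples become dense in $\mathcal M$, and the functions $t+h$ with $\|h\|\le\Delta_s(t,\mathcal M)$ are equicontinuous. So $F_m\uparrow F_\infty$, and (4) gives $\kappa_m\downarrow\kappa$ for $\alpha<\alpha_C$.

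Since $h_s$ is the point of least norm in a convex set, every feasible $h$ satisfies

$$\|h-h_s\|^2\le\|h\|^2-\Delta_s^2.\tag{5}$$

In particular $h_s$ is continuous in $t$: if $\|t-t'\|_\infty\le\delta$, then $h_s(t',X)+\delta e_0$ is feasible for $t$ and has norm at most $\Delta_s(t,X)+2\delta$.

**Lemma 6.** *Under the assumptions of Theorem 1, $|\hat\kappa-\kappa_m|\le\zeta:=N^{-1/4}$ except with probability $Ce^{-c\sqrt N}$. The same holds after deleting one or two objects.*

*Proof.* Condition on the samples. Place $X^\mu$ in the $\mu$th summand of $\bigoplus_\mu\operatorname{span}X^\mu$, and let $T$ be the convex hull of all the samples. By the minimax theorem,

$$\hat\kappa=\max_{\|\boldsymbol w\|\le1}\min_{u\in T}u\cdot G\boldsymbol w=\min_{u\in T}\|G^{\mathsf T}u\|,\tag{6}$$

where $G$ is a finite standard Gaussian matrix. Gordon's inequality [13, Theorem 3] states that for compact sets $U,W$ and independent standard Gaussian vectors $g,g'$,

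$$\Pr\Big(\min_{a\in U}\max_{b\in W}a\cdot Gb<s\Big)\le2\Pr\Big(\min_{a\in U}\max_{b\in W}\big[\|b\|\,g\cdot a+\|a\|\,g'\cdot b\big]\le s\Big).$$

Apply it to $G$ with $(T,\mathbb S^{N-1})$, and to $G^{\mathsf T}$ with $(\mathbb S^{N-1},-T)$. With $\Phi=\min_{u\in T}(g\cdot u+\|u\|\|\boldsymbol\xi\|)$ and $s>0$, we obtain

$$\Pr(\hat\kappa<s)\le2\Pr(\Phi\le s),\qquad\Pr(\hat\kappa>s)\le2\Pr(\Phi\ge s).$$

By minimax again, $\Phi=\max_{\|h\|\le\|\boldsymbol\xi\|}\min_{u\in T}(g+h)\cdot u$. Therefore

$$\Phi\ge s\iff\sum_\mu\Delta_s(g^\mu,X^\mu)^2\le\|\boldsymbol\xi\|^2 .$$

Now average over the samples. The summands are independent, have mean $F_m(s)$, and are sub-exponential uniformly in $m$. By (4), the mean of the left side exceeds $N$ by at least $cN\zeta$ at $s=\kappa_m+\zeta$, and falls short of $N$ by at least $cN\zeta$ at $s=\kappa_m-\zeta/2$. Bernstein's inequality finishes the proof. Deleting two objects changes the means by $O(1)$. ∎

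### A2. Fields on individual objects

**Lemma 7.** *Let $B\subset\mathbb R^N$ be a fixed compact convex set contained in the ball of radius $r$ about $0$, and let $\omega=\mathbb E\max_{\boldsymbol b\in B}\boldsymbol\xi\cdot\boldsymbol b$. Except with probability $e^{-u^2/2}$, the Hausdorff distance in $\|\cdot\|_\infty$ between $G_\mu B$ and $\omega\mathcal B$ is at most $r(C+Lu)$.*

*Proof.* Both sets are compact and convex in $C(\mathcal M)$. Their distance is the supremum of the absolute difference of their support functions over functionals $f\mapsto\sum_ja_jf(S_j)$ with $\sum_j|a_j|\le1$. A countable family of these functionals suffices. With $z=\sum_ja_jS_j$, the two support functions are $\max_B\boldsymbol b\cdot G_\mu^{\mathsf T}z$ and $\omega\|z\|$.

For a finite set $Z$ of such vectors, the two-sided Chevet inequality [18, Theorem 11.2.4] states that

$$\mathbb E\max_{z\in Z}\Big|\max_{\boldsymbol b\in B}\boldsymbol b\cdot G_\mu^{\mathsf T}z-\omega\|z\|\Big|\le Cr\,\mathbb E\max_{z\in Z}|t(z)|.$$

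The right side is at most $Cr\,\mathbb E\|t\|_\infty$. The maximum on the left is an $rL$-Lipschitz function of the Gaussian matrix. Apply Gaussian concentration and let $Z$ increase. ∎

*Proof of (1).* Fix $\mu$ and condition on the other objects. Write $\boldsymbol w'=\hat{\boldsymbol w}^{(\mu)}$, and let $\kappa'$ be its margin on those objects. By Lemma 6 we may assume $|\kappa'-\kappa_m|\le\zeta$. For $0\le s\le\kappa'$, let $B_s$ be the set of vectors of norm at most $1$ with margin at least $s$ on the other objects.

Let $\boldsymbol z=G^{\mathsf T}u$ attain the minimum in (6) for those objects. Then $\|\boldsymbol z\|=\kappa'$, and $\boldsymbol w\cdot\boldsymbol z\ge s$ on $B_s$. Hence $\boldsymbol w'=\boldsymbol z/\kappa'$ and

$$\|\boldsymbol w-\boldsymbol w'\|^2\le2(1-s/\kappa')\qquad(\boldsymbol w\in B_s).\tag{7}$$

For $s\in I=[\kappa'-2\zeta,\kappa']$, the set $B_s-\boldsymbol w'$ thus has radius at most $CN^{-1/8}$.

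Its width $\omega(s)=\mathbb E\max_{\boldsymbol w\in B_s}\boldsymbol\xi\cdot(\boldsymbol w-\boldsymbol w')$ is nonincreasing and at most $2\sqrt N$. It is concave because the margin is a concave function of $\boldsymbol w$. By (7) it tends to $\omega(\kappa')=0$ as $s\uparrow\kappa'$. So it is continuous on $I$.

Choose a grid of at most $3N$ points of $I$, including the endpoints, at which consecutive values of $\omega$ differ by at most $N^{-1/2}$. Apply Lemma 7 at each point with $u=cN^{1/40}$, and use the monotonicity of $B_s$ between grid points. Except with probability $3Ne^{-cN^{1/20}}$, the Hausdorff distance satisfies

$$d_H\big(G_\mu B_s,\ t^\mu+\omega(s)\mathcal B\big)\le\delta:=N^{-1/10}\quad\text{for all }s\in I.\tag{8}$$

Assume (8) and $|\hat\kappa-\kappa_m|\le\zeta$. Then $\hat\kappa\in I$ and $\hat{\boldsymbol w}\in B_{\hat\kappa}$. So there is $h$ with $\|h\|\le\omega(\hat\kappa)$ and $\|G_\mu\hat{\boldsymbol w}-t^\mu-h\|_\infty\le\delta$. Write $h^*=h_{\kappa_m}(t^\mu,X^\mu)$ and $\Delta=\|h^*\|$.

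We claim that $\omega(\hat\kappa)\le\Delta+2\delta$. Otherwise, continuity gives $s\in(\hat\kappa,\kappa']$ with $\omega(s)\ge\Delta+2\delta$. By (8), some vector in $B_s$ has a field within $\delta$ of $t^\mu+h^*+2\delta e_0$. On $X^\mu$ that field is at least $\kappa_m+\delta\ge s$. This vector has margin at least $s>\hat\kappa$ on all objects, a contradiction.

Consequently $h+2\delta e_0$ has norm at most $\Delta+4\delta$. It is also feasible at level $\kappa_m$, so (5) gives

$$\|h+2\delta e_0-h^*\|^2\le8\delta\Delta+16\delta^2.$$

We have $\Delta\le N^{1/50}$ except with probability $Ce^{-cN^{1/25}}$. The deviation in (1) for object $\mu$ is then at most $CN^{-1/25}$. A union bound over $\mu$ proves (1). ∎

*Proof of (2).* Let $\boldsymbol w''$ be trained without objects $1$ and $2$. For $\mu=1,2$, Lemma 6 and (7) give $\|\hat{\boldsymbol w}^{(\mu)}-\boldsymbol w''\|\to0$ in probability. Both vectors are independent of $G_\mu$, so $\|t^\mu-G_\mu\boldsymbol w''\|_\infty\to0$ in probability. The two pairs $(G_\mu\boldsymbol w'',X^\mu)$ are independent. By (1) and the continuity of $h_s$, the fields on objects $1$ and $2$ converge jointly in law to independent copies of $v=t+h_{\kappa_m}(t,X)$.

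Next, $\rho\{v=0\}=0$ almost surely. To see this, fix $X$ and a test point $S$. On their span, $v$ is the projection of a standard Gaussian vector onto one of the finitely many affine spaces $\{v:v\cdot S'=\kappa_m\text{ for }S'\in X'\}$, with $X'\subset X$. If $S\notin\operatorname{span}X'$, the value of that projection at $S$ is a nondegenerate Gaussian. If $S\in\operatorname{span}X'$, the value is $\kappa_m>0$, because $S_0=1$ forces the coefficients to sum to one.

Thus $\mathcal E^{\rm sample}$ is almost surely continuous at $v$. By exchangeability, the first two moments of $\varepsilon_N^{\rm sample}$ tend to $\varepsilon(m)$ and $\varepsilon(m)^2$. ∎

### A3. The variational formula

A field that exceeds $\kappa$ at one point of $\mathcal M$ and is negative at another shows that $J_m<\infty$. If $\|v\|\le r$ and $\min v\le0$, then $\{v<\kappa\}$ contains an open ball of $\mathcal M$ of radius $\kappa/r$. By compactness and full support, such balls have mass bounded below. Hence $J_m\to\infty$.

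Fix a small $\eta>0$, and let $r(t)=\min\{\|g\|:g\in\mathcal H,\ \|t-g\|_\infty\le\eta\}$. We use three standard facts about continuous Gaussian processes (see [19]). The first is the Cameron–Martin shift inequality,

$$\Pr(\|t-u\|_\infty\le\eta)\ge e^{-\|u\|^2/2}\Pr(\|t\|_\infty\le\eta)>0\qquad(u\in\mathcal H).\tag{9}$$

The second is Borell's isoperimetric inequality, which gives

$$\Pr(r(t)>r)\le\exp\big[-(r-C_\eta)_+^2/2\big].\tag{10}$$

The third is the Itô–Nisio theorem, which gives $\sigma_n:=\mathbb E\|\sum_{l>n}t_lS_l\|_\infty\to0$.

*Nets.* The ball $k\mathcal B$ contains an $\eta$-net $\mathcal N_k$, in the norm $\|\cdot\|_\infty$, with

$$\log|\mathcal N_k|=o(k^2).\tag{11}$$

This is classical [20], and we recall the argument. Consider vectors $v_i\in k\mathcal B$ supported on the coordinates $l>n$, at mutual distances greater than $\eta/4$. The balls of radius $2\sigma_n$ about $(16\sigma_n/\eta)v_i$ are disjoint. By Markov's inequality and (9), the tail process gives each of them probability at least $\frac12\exp(-C\sigma_n^2k^2/\eta^2)$. This bounds the number of vectors. The first $n+1$ coordinates need at most $(Ck/\eta)^{n+1}$ points at accuracy $\eta/4$. Combine the two covers and move their centers into $k\mathcal B$. Letting $k\to\infty$ and then $n\to\infty$ proves (11).

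*Upper bound.* Write $t^1=g+z$ with $\|g\|=r(t^1)$ and $\|z\|_\infty\le\eta$, and let $h^*=h_{\kappa_m}(t^1,X^1)$. Then $g+h^*$ is the projection of $g$ onto the convex set $\{u:u+z\ge\kappa_m\text{ on }X^1\}$. This set contains $(\kappa_m+\eta)e_0$, and projections are contractions. Hence

$$\|g+h^*\|\le K:=\lceil r(t^1)+2\kappa_1+2\eta\rceil .$$

The integer $K$ is independent of the samples $X^1$.

On the event of Theorem 1, for large $N$, the field $G_1\hat{\boldsymbol w}$ is within $3\eta$ of some $u\in\mathcal N_K$. This $u$ is at least $\kappa-4\eta$ on $X^1$. Put

$$v_u=\lambda(u-3\eta e_0),\qquad\lambda=\kappa/(\kappa-7\eta).$$

Then $X^1\subset\{v_u\ge\kappa\}$ and $\mathcal E(G_1\hat{\boldsymbol w})\le\mathcal E(v_u)$. By the definition of $J_m$,

$$\rho\{v_u\ge\kappa\}^m\,\mathcal E(v_u)\le e^{-J_m+\|v_u\|^2/2}.$$

Conditioning on $K$ and summing over the net gives

$$\mathbb E\varepsilon_N\le e^{-N^{1/30}}+\Pr\big(K>\sqrt{2J_m}\big)+\sum_{k\le\sqrt{2J_m}}\Pr(K=k)\,|\mathcal N_k|\,e^{-J_m+\lambda^2(k+3\eta)^2/2}.$$

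By (10), $\Pr(K\ge k)\le e^{-k^2/2+O(k)}$. Together with (11), this bounds the last two terms by $\exp[-(2-\lambda^2-o(1))J_m]$. Since $\eta$ is arbitrary,

$$\mathbb E\varepsilon_N\le e^{-(1-o(1))J_m}+e^{-N^{1/30}}.$$

Markov's inequality gives the upper bound on $\varepsilon_N$ in Theorem 2(i). Applied to the integer $P\varepsilon_N^{\rm manifold}$, it gives Theorem 2(ii).

*Lower bound.* Choose $v$ within $1$ of the infimum in (3), so that $\|v\|^2\le2J_m+2$. For a constant $\bar\kappa>\kappa$ put

$$u=\lambda v-\eta e_0,\qquad\lambda=(\bar\kappa+2\eta)/\kappa.$$

Call object $\mu$ *deceptive* for a unit vector $\boldsymbol w$ if $\|G_\mu\boldsymbol w-u\|_\infty\le\eta$ and $X^\mu\subset\{v\ge\kappa\}$. Its training fields are then at least $\bar\kappa$. Also $G_\mu\boldsymbol w\le\lambda v$, so its error is at least $\mathcal E(v)$.

If $\boldsymbol w$ is independent of the object, this event has a probability $q$ that does not depend on $\boldsymbol w$. By (9),

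$$q\,\mathcal E(v)\ge c_\eta\,e^{-\|u\|^2/2}\rho\{v\ge\kappa\}^m\,\mathcal E(v)\ge e^{-(\lambda^2+o(1))J_m}.\tag{12}$$

Take $\bar\kappa=\kappa+\eta$. Let $A_\mu$ be the event that $0<\hat\kappa<\bar\kappa$ and object $\mu$ is deceptive for $\hat{\boldsymbol w}$. On $A_\mu$ all constraints of that object are strictly inactive. By concavity of the margin, deleting it changes neither $\hat{\boldsymbol w}$ nor $\hat\kappa$. Conversely, adding an object that is deceptive for a solution with margin in $(0,\bar\kappa)$ leaves that solution unchanged. The same holds for two objects. Independence and Lemma 6 therefore give

$$\Pr(A_1)=(1-o(1))\,q,\qquad\Pr(A_1\cap A_2)\le q^2.$$

Under the hypothesis of (i), equation (12) gives $Pq\to\infty$ when $\eta$ is small. By Chebyshev's inequality, at least $Pq/2$ of the events $A_\mu$ occur with probability tending to one. Then $\varepsilon_N\ge q\,\mathcal E(v)/2$. Letting $\eta\to0$ in (12) completes the proof of Theorem 2. ∎

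### A4. Evaluation of the exponents

Define the least mass of a cap of depth $\delta$ by

$$\pi(\delta)=\inf\big\{\rho\{\theta<\delta\}:\ \|\theta\|\le1,\ \min\nolimits_{\mathcal M}\theta=0\big\}.$$

If $v\neq0$ and $\min v=-\Gamma\le0$, the choice $\theta=(v+\Gamma e_0)/(\|v\|+\Gamma)$ gives

$$\rho\{v<s\}\ge\pi\Big(\frac{s+\Gamma}{\|v\|+\Gamma}\Big)\qquad(s\ge0).\tag{13}$$

Taking $s=\kappa$, we obtain

$$J_m^{\rm sample}\ge J_m^{\rm manifold}\ge\inf_{r>0}\Big\{\tfrac12r^2+m\,\pi\big(\min\{1,\kappa/r\}\big)\Big\}.$$

Conversely, let $\theta$ nearly attain $\pi(\kappa/r)$, and test $v=(1+\eta)r\theta-\eta\kappa e_0$ with $0<\eta<1$. Then $\{v\ge\kappa\}=\{\theta\ge\kappa/r\}$, and

$$J_m^{\rm sample}\le\tfrac12\big((1+\eta)r+\kappa\big)^2-m\log\big(1-\pi(\kappa/r)\big)-\log\pi\Big(\frac{\eta\kappa}{2r}\Big).$$

Optimizing these bounds over $r$ gives, for both errors and as $\delta\to0$:

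- If $\pi(\delta)\sim b\delta^a$, then $J_m\sim\frac{a+2}{2a}(ab\kappa^am)^{2/(a+2)}$.
- If $\pi(\delta)\asymp\delta^a$, then $J_m\asymp m^{2/(a+2)}$.
- If $-\log\pi(\delta)\asymp\delta^{-b}$ with $0<b<2$, then $J_m\asymp(\log m)^{2/b}$.

It remains to compute $\pi$.

*Case (a).* We show that $\pi(\delta)\sim V_d(2\delta)^{d/2}/\Lambda$. Compactness gives $\Lambda<\infty$. If $S^*$ is a point of $\mathcal M$ of largest norm, the field

$$\theta^*=\|S^*\|^2e_0-S^*\tag{14}$$

vanishes at $S^*$ and satisfies $\theta^*(S)\ge\frac12\|S-S^*\|^2$. Hence $\Lambda>0$.

If $\theta\ge0$ has a single nondegenerate zero $S$, Taylor expansion gives

$$\rho\{\theta<\delta\}\sim\frac{p(S)V_d(2\delta)^{d/2}}{\sqrt{\det\nabla^2\theta(S)}}.$$

This proves the upper bound on $\pi$.

For the lower bound, take any $\theta$ in the definition of $\pi$. By Mazur's theorem, the continuous convex function $v\mapsto-\min_{\mathcal M}v$ is Gateaux differentiable on a dense subset of $\mathcal H$. At such $v$ the minimizer is unique. After subtracting minima and rescaling, $\theta$ is therefore a limit of fields admissible in the definition of $\Lambda$. A limit point $S$ of their zeros satisfies $\theta(S)=0$ and $\sqrt{\det Q}\le\Lambda p(S)$, where $Q=\nabla^2\theta(S)\succeq0$.

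Fix $\eta>0$. In local coordinates $x$ that are orthonormal at $S$, we have $\theta\le\frac12x^{\mathsf T}(Q+\eta I)x$ on a neighborhood whose size does not depend on $\theta$ or $S$. The matrices $Q$ are uniformly bounded. Hence, uniformly in $\theta$,

$$\rho\{\theta<\delta\}\ge(1-o(1))\frac{p(S)V_d(2\delta)^{d/2}}{\sqrt{\det(Q+\eta I)}}\ge(1-o(1))\frac{V_d(2\delta)^{d/2}}{\Lambda+C\sqrt\eta}.$$

Let $\eta\to0$.

*Case (b).* Put $\nu=d(\gamma-\frac12)\ne2$ and $\bar\nu=\min\{\nu,2\}$. Splitting the sum at $|k|=1/|\psi|$ gives

$$\|S(\phi+\psi)+S(\phi-\psi)-2S(\phi)\|^2=4\sum_kr_k^2(1-\cos k\cdot\psi)^2\le C|\psi|^{2\bar\nu}.$$

If $\theta\ge0$ vanishes at $\phi$ and $\|\theta\|\le1$, it follows that $\theta(\phi+\psi)\le C|\psi|^{\bar\nu}$. Thus $\pi(\delta)\ge c\delta^{d/\bar\nu}$.

For $\nu>2$, the field $\sum_i(1-\cos\phi_i)$ gives the matching upper bound. For $\nu<2$, let $\chi$ be a smooth bump supported in the unit ball with $0\le\chi\le\chi(0)=1$. The field $1-\chi(\phi/\ell)$ has squared norm at most

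$$C+C\sum_k|k|^{2\nu+d}\,\ell^{2d}\,|\hat\chi(\ell k)|^2\le C\ell^{-2\nu}.$$

It is below $1$ only on a set of mass $O(\ell^d)$. In both cases $\pi(\delta)\asymp\delta^{d/\bar\nu}$, and $2\bar\nu/(2\bar\nu+d)$ is the stated exponent.

*Case (c).* If the first $k$ signs of $S$ agree with those of a zero of $\theta$, Cauchy–Schwarz gives $\theta(S)<Ck^{1/2-\gamma}$. So $\pi(Ck^{1/2-\gamma})\ge2^{-k}$.

Conversely, the field $1+k^{-1}\sum_{l=1}^kS_l/r_l$ has minimum $0$ and norm at most $Ck^{\gamma-1/2}$. By Hoeffding's inequality it is below $\frac12$ with probability at most $e^{-k/8}$. Hence $-\log\pi(\delta)\asymp\delta^{-2/(2\gamma-1)}$. This proves Theorem 3. ∎

### A5. At and above capacity

Here $t\in\mathbb R^n$ with $n=D+1$. Write $\Gamma(v)=\max\{0,-\min_{\mathcal M}v\}$ and $\Delta^*=\Delta_0(t,\mathcal M)\le\|t\|$. For every $v$,

$$\Delta^*\le\|v-t\|+\Gamma(v),\qquad\rho\{v<0\}\ge c\,\big(\Gamma(v)/\|v\|\big)^{d/2},\tag{15}$$

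where the ratio is $0$ at $v=0$. The first inequality holds because $v+\Gamma e_0\ge0$. The second follows from (13), case (a), and $\Gamma\le L\|v\|$.

*Upper bounds in (i) and (ii).* Let $v=t+h_s(t,X)$ and $Y=\rho\{v<s\}$. As in A3, $\|v\|\le\|t\|+2s$. By the optimality conditions and Carathéodory's theorem, at most $n$ samples determine $v$.

We use the block argument of [9]. Split the samples into $n+1$ nearly equal blocks. Some block can be deleted without changing $v$, and all its samples satisfy $v\ge s$. Therefore

$$\Pr(Y>y\mid t)\le(n+1)(1-y)^{\lfloor m/(n+1)\rfloor},$$

and $\mathbb E[Y^j\mid t]\le C_jm^{-j}$ for each $j>0$. With $s=\kappa_m$ this gives $\varepsilon(m)\le C/m$. With $s=0$, inequality (15) gives

$$F_\infty(0)-F_m(0)\le2\,\mathbb E\big[\|t\|\,\Gamma(v)\big]\le C\,\mathbb E\big[\|t\|^2Y^{2/d}\big]\le Cm^{-2/d}.$$

For $\alpha\ge\alpha_C$ we have $F_m(\kappa_m)\le F_\infty(0)$. So (4) also gives $\kappa_m\le Cm^{-2/d}$.

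*Lower bounds in (i) and (ii).* With $\theta^*$ from (14), let $t^*=\theta^*-S^*$. Then $h_0(t^*,\mathcal M)=S^*$, since this vector is feasible and the constraint at $S^*$ forces $h\cdot S^*\ge\|S^*\|^2$.

For $t$ in a small fixed ball about $t^*$, the vector $h=h_0(t,\mathcal M)$ therefore satisfies $h\cdot e_0\ge\frac12$. The nonnegative field $v^*=t+h$ is $C^2$-close to $\theta^*$. It is uniformly strongly convex in a chart about $S^*$ and bounded away from zero elsewhere. Hence $\rho\{v^*<\delta\}\le C\delta^{d/2}$.

Let $b=m^{-2/d}\le\frac12$ and $s\in\{0,\kappa_m\}$. With probability at least $(1-C/m)^m\ge c$, no sample lies in $\{v^*<s+b\}$. Then $h-be_0$ is feasible at level $s$, and

$$\Delta_s(t,X)^2\le\Delta^{*2}-b+b^2\le\Delta^{*2}-b/2.$$

Since $\Delta_0(t,X)\le\Delta^*$ always, the case $s=0$ gives $F_\infty(0)-F_m(0)\ge cb$. As $F_m(0)\ge\frac12$, this completes (i). For $s=\kappa_m$, inequality (15) gives $\Gamma(v)\ge cb$ on the same event, and then $\rho\{v<0\}\ge c/m$. This completes (ii).

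*Proof of (iii).* Put $\tau=1/\alpha_C-1/\alpha$. For $a>0$ consider the closed cone

$$\mathcal A=\Big\{(v^\mu)\in\mathbb R^{nP}:\ \frac1P\sum_\mu\big(\Gamma(v^\mu)/\|v^\mu\|\big)^{d/2}\le a\Big\}.$$

Let $g=(g^\mu)$ be standard Gaussian in $\mathbb R^{nP}$. The cone is preserved by multiplying any one block by a nonnegative number. So a point of $\mathcal A$ nearest to $g$ has $\|v^\mu\|\le\|g^\mu\|$, and (15) gives

$$\|v^\mu-g^\mu\|^2\ge\Delta^*(g^\mu)^2-2\|g^\mu\|^2\,\Gamma(v^\mu)/\|v^\mu\|.$$

Since $d/2>1$, Hölder's inequality yields $\mathbb E\operatorname{dist}^2(g,\mathcal A)\ge P(1/\alpha_C-Ca^{2/d})$. Choose $a$ so that $Ca^{2/d}=\tau/2$. The Gaussian width $\omega$ of $\mathcal A\cap\mathbb S^{nP-1}$ then satisfies

$$\omega^2\le nP-\mathbb E\operatorname{dist}^2(g,\mathcal A)\le nP-N-P\tau/2+O(1).$$

Gordon's escape theorem [21] states that a uniformly random subspace of codimension $k$ misses a closed subset of the sphere of width $\omega$ with probability tending to one, provided $\sqrt k-\omega\to\infty$. The map $\boldsymbol w\mapsto(G_\mu\boldsymbol w)_\mu$ is almost surely injective, and its range is such a subspace with $k=nP-N$. So no nonzero $\boldsymbol w$ has its fields in $\mathcal A$. By (15), every such vector has error at least $ca\asymp\tau^{d/2}$, and $\boldsymbol w=0$ has error $1$. ∎

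### A6. Other methods

*Soft margins.* Let $\boldsymbol w$ be the soft-margin solution without object $1$. Sums and averages below run over the other objects. Compare $\boldsymbol w$ with their max-margin vector, scaled so that all its training fields are at least $a\in(0,1)$. By Lemma 6, with probability tending to one the average of $\ell_\mu(\boldsymbol w)$ is at most

$$(1-a)^2+Ca^2/c_0\le1-a,$$

where $a$ is a small constant depending on $c_0$.

Since $(1-x)_+^2\ge1-2x$, both losses satisfy $\ell_\mu(\boldsymbol w)\ge1-2\boldsymbol w\cdot y^\mu\bar{\boldsymbol x}^\mu$. Given the samples, the average of $y^\mu\bar{\boldsymbol x}^\mu$ is Gaussian with variance $O(1/P)$ per coordinate. So its norm is at most $C$ with probability tending to one. Hence $\|\boldsymbol w\|\ge1/\bar\kappa$ for some constant $\bar\kappa>\kappa$.

If object $1$ is deceptive for $\boldsymbol w/\|\boldsymbol w\|$ with this $\bar\kappa$, its loss is zero, and adding it leaves the minimizer unchanged. Equation (12) now proves Proposition 5(i).

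*Inflated samples.* Let $v=t+h_{\kappa/2}(t,\mathcal M)$. The field $v+\eta\|v\|_\infty e_0$ is at least $\kappa/2$ on any inflated training set. Since $\alpha F_\infty(\kappa/2)<1$, a small $\eta$ ensures $\alpha\,\mathbb E\Delta_{\kappa/2}^2\le1-c$ for the inflated sets, uniformly in $m$. The proof of Lemma 6 shows that they are separable except with probability $Ce^{-cN}$.

Suppose a field $f$ is positive on an object's inflated samples but $\min_{\mathcal M}f\le0$. Then $f$ is not constant, and $\tilde f=(f-\min f)/(\max f-\min f)$ satisfies

$$(1+\eta)\min_X\tilde f>\eta\,\operatorname{mean}_X\tilde f.\tag{16}$$

For $D<\infty$, the fields with minimum $0$ and maximum $1$ form a compact subset of $C(\mathcal M)$. By full support, their $\rho$-means are at least some $c_1>0$. A finite net and Hoeffding's inequality show that, except with probability $Ce^{-cm}$, all of them have sample mean at least $c_1/2$ and sample minimum at most $\eta c_1/4$. For $\eta\le1$ this contradicts (16), and Proposition 5(ii) follows. ∎
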